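# Proportional Fairness Is Exceptional in Multi-Rate Aloha: An Approximation Scheme for Every Topology and Asymptotically Optimal Blind Access in Dense Poisson Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study α-fair slotted Aloha, $0\le\alpha<\infty$, in interference-limited networks with Rayleigh fading, fixed powers, and finitely many signal-to-interference ratio (SIR) thresholds. With several thresholds, even the proportionally fair problem ($\alpha=1$) can have arbitrarily bad local optima. We show that its objective is nevertheless supermodular, and we derive two dichotomies. First, for finite networks with arbitrary gains, weights, and bounds on the transmission probabilities, the problem has a fully polynomial-time approximation scheme when $\alpha=1$. For every other $\alpha$, it is NP-hard to approximate within some constant factor. Second, in every multi-tier Poisson bipolar network with $\alpha=1$, complete topology information improves on the best tier-based policy by at most $O(\lambda^{-1/2})$ as the density $\lambda$ grows. The improvement is $\Theta(1/\lambda)$ for almost all thresholds. For every other $\alpha$, there is a weighted two-tier network in which the improvement does not vanish.**

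***Index Terms*—Spatial Aloha networks, proportional fairness, multi-rate transmission, topology information, supermodularity, computational complexity.**

## I. Introduction

There are two established ways to choose transmission probabilities in an Aloha network. One takes the channel gains as given and maximizes a utility over all links [2], [3]. The other, spatial Aloha [4], models the links as a Poisson process and uses only its statistics. The second approach is much easier to deploy, but it ignores every policy that reacts to the actual topology.

Xu, Liang, Boudreau, and Seyedmehdi [1] extended spatial Aloha to several tiers, several SIR thresholds, and general α-fair utility. They assign one probability to each tier. Their algorithm converges to the value of a Karush-Kuhn-Tucker (KKT) point, which they prove globally optimal under additional conditions.

This model raises two questions that go beyond optimizing over tier probabilities. If the topology were known, could the best multi-rate policy be computed? And how much better would it be than a policy that knows only the tiers?

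With one threshold and $\alpha=1$, the utility separates over the transmitters, and the optimal topology-aware policy is explicit [5], [6]. A second threshold destroys both separability and concavity. A dense network can then have several competing operating points, and it may pay to mix them in space. The law of large numbers does not exclude this, because a topology-aware policy can create spatial patterns of its own.

We answer both questions for every finite $\alpha$, with the channel model of [1]. Our contributions are the following.

- We show that the proportionally fair utility is supermodular on every finite topology. This gives a fully polynomial-time approximation scheme for its global maximum (Theorem 3).
- For every $\alpha\ne1$, we show that the weighted, box-constrained problem with general gains has no polynomial-time approximation scheme unless P = NP (Theorem 4). For $\alpha>1$, the problem is convex after a change of variables when there is one threshold, and two thresholds already make it hard.
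- For $\alpha=1$, we prove that tier-based Aloha is asymptotically optimal among all stationary topology-aware Aloha policies, in every dense multi-tier multi-rate Poisson network. We determine the exact order of the gap for almost all thresholds (Theorem 5).
- For every $\alpha\ne1$, we construct a weighted two-tier Poisson network in which a periodic zoning policy beats all tier-based policies by a margin that persists at high density (Theorem 7).

Section II reviews related work, and Section III gives the model. Section IV establishes supermodularity. Sections V and VI treat fixed and Poisson topologies, respectively. Section VII concludes.

## II. Related Works

### A. Aloha With and Without Topology Information

For fixed topologies, [2] uses a convex reformulation under the protocol model, and [3] treats a single SINR threshold. Branch-and-bound has been applied to small Aloha networks [9]. Variable-rate proportional fairness is formulated in [8], which states a concavity property in coordinates that reduce to log-odds for Aloha. The example in Section IV shows that this property does not hold for general rate tables. Our complexity classification is in the spirit of [10], which classifies power control problems by their utility.

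The closest works on the value of topology information are [5] and [6]. They solve the single-threshold proportionally fair problem in Poisson networks, and we take the use of mass transport from [6]. Jones and Modiano [7] show that a topology-agnostic policy approaches the proportionally fair one in a large single-threshold network. These results rest on a separate optimality equation for each transmitter, which is unavailable with several thresholds.

### B. Supermodular Optimization

The theory of supermodular functions on lattices is developed in [11]. Their maximization on finite distributive lattices takes polynomial time [12], [13], and continuous domains can be handled by discretization [14]. Lemma 2 below is a pointwise form of Lorentz's rearrangement inequality [15]. These tools are classical. To our knowledge, the supermodularity of the multi-rate Aloha utility and the consequences drawn here are new.

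## III. System Model and Problem Formulation

### A. Multiple SIR Thresholds and Link Throughput

In each slot, link $i$ transmits independently with probability $p_i$. Let $g_{ij}\ge0$ be the mean power that receiver $i$ gets from transmitter $j$, with $g_{ii}>0$. All channels have independent Rayleigh fading, and noise is neglected. There are thresholds $0<T_1<\dots<T_L$, and the rate increases by $a_l>0$ when the SIR reaches $T_l$. Averaging over fading and access decisions as in [6], the throughput of link $i$ is

$$r_i=p_iq_i,\qquad q_i=\sum_{l=1}^La_l\prod_{j\ne i}(1-p_jb_{ijl}),\qquad b_{ijl}=\frac{T_lg_{ij}}{g_{ii}+T_lg_{ij}}.\tag{1}$$

We write $u_\alpha(r)=r^{1-\alpha}/(1-\alpha)$ for $\alpha\neq1$, and $u_1(r)=\log r$.

### B. Multi-tier Spatial Aloha Network

As in [1], there are $N$ independent tiers. The transmitters $X_i$ of tier $n$ form a planar Poisson process of intensity $\lambda_n=\lambda\theta_n$, with $\theta_n>0$, and use power $P_n$. Each receiver $Y_i$ is at distance $R_n$ from its transmitter, in an independent uniform direction. If $n(j)$ is the tier of link $j$, then $g_{ij}=P_{n(j)}|X_j-Y_i|^{-\gamma}$, where $\gamma>2$. Define

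$$P_n'=P_n^{2/\gamma},\quad \sigma_n=\frac{R_n^2}{P_n'},\quad C_l=\pi\Gamma(1-\tfrac2\gamma)\Gamma(1+\tfrac2\gamma)T_l^{2/\gamma},\quad \mu_{nl}=\sigma_nC_l,$$

and $F(s)=\sum_la_le^{-C_ls}$. For $i$ in tier $n$ and $j$ in tier $m$,

$$b_{ijl}=\frac1{1+(|X_j-Y_i|/\rho_{nml})^\gamma},\quad \rho_{nml}^2=T_l^{2/\gamma}\sigma_nP_m',\quad \int b_{ijl}\,dX_j=\mu_{nl}P_m'.\tag{2}$$

A *policy* is any family of marks $p_i\in[0,1]$ that is jointly stationary with the network. It may depend on the entire topology and on shared randomness, and it stays fixed over the slots. A policy is *blind* if $p_i$ is a deterministic function of $n(i)$.

Fix tier weights $w_n>0$ with sum one, and put $v_i=w_{n(i)}/\lambda_{n(i)}$. Let $\mathbb E_n^0$ be the Palm expectation for a typical link $0$ of tier $n$, and write $\langle\cdot\rangle=\sum_nw_n\mathbb E^0_n[\cdot]$. We use the Slivnyak-Mecke formula and the mass transport principle [17]. The latter states that

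$$\Big\langle\sum_{j\neq0}f_{0j}\Big\rangle=\Big\langle\sum_{i\ne0}\frac{v_i}{v_0}f_{i0}\Big\rangle\tag{3}$$

for translation-covariant $f_{ij}$ that have one sign or are absolutely integrable.

### C. Problem Statement

*Fixed topology.* An instance of problem $\mathcal P_\alpha$ has $M$ links. It specifies rational gains, thresholds, rate increments, link weights $w_i>0$ with sum one, and bounds $0\le p_{i,\min}\le p_{i,\max}\le1$ with $p_{i,\max}>0$. The objective is the utility expressed in units of throughput:

$$\mathcal P_\alpha:\quad\max_{\mathbf p}\ \bar r_\alpha(\mathbf p)=u_\alpha^{-1}\Big(\sum_iw_iu_\alpha(r_i)\Big)\quad\text{s.t. } p_{i,\min}\le p_i\le p_{i,\max}.$$

*Poisson topology.* The utility of a policy is

$$U_\alpha(\mathbf p)=\langle u_\alpha(\lambda_{n(0)}r_0)\rangle .$$

The choice $w_n\propto\theta_n^\alpha$ gives every link the same weight. Let $U^{\rm top}_\alpha(\lambda)$ and $U_\alpha^{\rm bl}(\lambda)$ be the suprema over all policies and over blind policies. The *value of topology information* is

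$$G_\alpha(\lambda)=U^{\rm top}_\alpha(\lambda)-U_\alpha^{\rm bl}(\lambda)\ge0.$$

A blind policy has tier loads $x_n=\lambda_nP_n'p_n$ and total load $s=\sum_nx_n$. By (1) and (2), $\mathbb E_n^0r_0=p_nF(\sigma_ns)$. Jensen's inequality therefore gives

$$U_\alpha^{\rm bl}(\lambda)\le U_\alpha^*:=\sup_{\mathbf x>0}\ \sum_nw_nu_\alpha\big(x_nF(\sigma_ns)/P_n'\big).\tag{4}$$

With equal weights, the function on the right is the objective of [1], up to a constant factor. Throughout, $c$ and $C$ denote positive constants that do not depend on $\lambda$ or on the policy.

## IV. Supermodularity of the Log-Throughput

A function $f$ on a product of chains is supermodular if $f(\mathbf x\vee\mathbf y)+f(\mathbf x\wedge\mathbf y)\ge f(\mathbf x)+f(\mathbf y)$. It suffices that its mixed second derivatives be nonnegative or, on a grid, its mixed second differences [11].

**Lemma 1:** Let $f:[0,\infty)\to(0,\infty)$ be nonincreasing and log-convex. Let $B_j\sim\text{Bernoulli}(p_j)$ and $I_j\ge0$ be finitely many mutually independent random variables. Then $\log\mathbb Ef(\sum_jB_jI_j)$ is supermodular in $\mathbf p$. In particular, $\sum_iw_i\log r_i$ is supermodular on $(0,1]^M$ for every finite network.

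*Proof:* Let $q=\mathbb Ef(\sum_jB_jI_j)$ and fix $j\ne k$. By Hölder's inequality, the function $\tilde f(x)=\mathbb Ef(x+\sum_{i\ne j,k}B_iI_i)$ is log-convex. Since $q$ is affine in each of $p_j$ and $p_k$, direct expansion gives

$$q^2\,\partial_j\partial_k\log q=\mathbb E\big[\tilde f(0)\tilde f(I_j+I_k)-\tilde f(I_j)\tilde f(I_k)\big]\ge0 .$$

For $q_i$ in (1), take $f(I)=\sum_la_le^{-T_lI/g_{ii}}$, which is a sum of log-convex functions. The terms $\log p_i$ have no mixed derivatives. ■

*Remark:* Lemma 1 also covers the Shannon rate with noise $\mathcal N>0$ and any independent fading of finite mean. Indeed, $\log(1+\frac S{\mathcal N+I})=\int_0^S\frac{dt}{\mathcal N+I+t}$ is log-convex in $I$.

*Remark:* Supermodularity does not remove bad local optima. Take rate increments $(a,1)$ and two links that hear no interference. Let a third link hear both, with $(b_{3j1},b_{3j2})$ close to $(0,1)$. In the limit, the product of the throughputs is proportional to

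$$p_1p_2p_3\,[a+(1-p_1)(1-p_2)].$$

The point $(1,1,1)$ is a strict local maximum of value $a$, while $(\frac12,\frac12,1)$ gives more than $1/16$. For small $a$, the objective is not unimodal along $p_1=p_2$. Hence neither logarithmic nor log-odds coordinates make it concave.

For Poisson networks, we use supermodularity through an upper bound that separates the thresholds. Put $\Delta_{nk}=\mu_{nk}-\mu_{n,k-1}>0$, with $\mu_{n0}=0$.

**Lemma 2:** For each tier $n$, there are functions $\phi_{n1},\dots,\phi_{nL}$ on $[0,\infty)$ with the following properties.

1. For all $\mathbf y\in[0,\infty)^L$,
$$\log\sum_la_l\exp\Big(-\sum_{k\le l}\Delta_{nk}y_k\Big)\le\log F(0)+\sum_k\phi_{nk}(y_k),\tag{5}$$
with equality when $y_1=\dots=y_L$.
2. Each $\phi_{nk}$ is convex and nonincreasing, vanishes at $0$, and has bounded first three derivatives. Moreover, $\phi_{n1}(y)=-\mu_{n1}y$.
3. $|\phi_{nk}'(St)-\phi_{nk}'(t)|\le C|S-1|$ for all $S>0$ and $t\ge0$.

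*Proof:* Let $\Psi(\mathbf y)$ be the left side of (5). Give the index $l$ a probability proportional to the $l$th summand. Then $\partial_k\Psi=-\Delta_{nk}\mathbb P(l\ge k)$, and

$$\partial_k\partial_{k'}\Psi=\Delta_{nk}\Delta_{nk'}\operatorname{Cov}(1_{l\ge k},1_{l\ge k'})\ge0 .$$

Define $\phi_{nk}(y)=\int_0^y\partial_k\Psi(t\mathbf 1)\,dt$. Integration along the path $t\mapsto\mathbf y\wedge t\mathbf 1$ gives

$$\Psi(\mathbf y)-\Psi(\mathbf 0)=\sum_k\int_0^{y_k}\partial_k\Psi(\mathbf y\wedge t\mathbf 1)\,dt\le\sum_k\phi_{nk}(y_k),$$

with equality on the diagonal. This proves property 1.

At $t\mathbf 1$, the law of $l$ is proportional to $a_le^{-\mu_{nl}t}$, and $\phi''_{nk}(t)=\Delta_{nk}\operatorname{Cov}(1_{l\ge k},\mu_{nl})\ge0$. The third derivative is, up to a constant factor, a joint cumulant of bounded variables. Property 2 follows.

As $t\to\infty$, the law concentrates on $l=1$ exponentially fast, so $t\phi_{nk}''(t)$ is bounded. The difference in property 3 is therefore at most $C\min(1,|\log S|)$, which proves that property. ■

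## V. Global Optimization on a Fixed Topology

### A. Approximation Scheme for $\alpha=1$

We use the following form of submodular minimization over a ring family [12], [13]. Suppose that a rational-valued supermodular function on a product of $M$ chains, each of size at most $K+1$, is given by an evaluation oracle. Then it can be maximized in time polynomial in $M$, $K$, and the bit length of its values.

**Theorem 3:** There is a deterministic algorithm that, given an instance of $\mathcal P_1$ and $\epsilon\in(0,1)$, returns a feasible $\mathbf p$ with $\bar r_1(\mathbf p)\ge(1-\epsilon)\max\bar r_1$. Its running time is polynomial in the input length and $1/\epsilon$.

*Proof:* Let $V=\sum_iw_i\log r_i$ and $\delta=1/\lceil2/\epsilon\rceil$. Each $q_j$ is affine and positive in $p_i\in[0,1]$. Hence

$$\partial_iV\ge \frac{w_i}{p_i}-\frac{1-w_i}{1-p_i},$$

which is positive for $p_i<w_i$. We may therefore raise the lower bound on $p_i$ to $\ell_i=\max\{p_{i,\min},\min(w_i,p_{i,\max})\}>0$.

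Restrict $p_i$ to the values $\ell_i(1+\delta)^{k_i}\le p_{i,\max}$, with integers $0\le k_i\le K$. Here $K$ is polynomially bounded. Rounding an optimum down to this grid decreases no $q_j$, so it reduces $V$ by at most $\delta$.

By Lemma 1, $V$ is supermodular in $\mathbf k$. To obtain rational values, let $\eta=\delta/(1+MK)^2$ and compute a rational $\hat V$ with $|\hat V-V|\le\eta/2$. The mixed second differences of $\hat V$ are at least $-2\eta$, and those of $\eta(\sum_ik_i)^2$ equal $2\eta$. Thus $\hat V+\eta(\sum_ik_i)^2$ is supermodular and can be maximized in polynomial time.

Its maximizer loses at most $\eta+\eta(MK)^2\le\delta$ in $V$ against the best grid point. The total loss is at most $2\delta\le\epsilon$, and $\bar r_1=e^V$. ■

### B. Hardness for $\alpha\ne1$

**Theorem 4:** For every fixed $\alpha\in[0,\infty)\setminus\{1\}$, there is $\epsilon_\alpha>0$ such that approximating the optimum of $\mathcal P_\alpha$ within a factor $1+\epsilon_\alpha$ is NP-hard. One threshold suffices for $\alpha<1$, and two suffice for $\alpha>1$.

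*Proof:* See Appendix A. ■

*Remark:* The case $\alpha<1$ is a standard type of independent-set reduction, included for completeness. For $\alpha>1$ and $L=1$, each $\log r_i$ is concave in $\log\mathbf p$, and so is the utility. The hardness for $\alpha>1$ is thus caused by rate adaptation. Both reductions use general gain matrices, and we do not claim hardness for planar path-loss instances.

## VI. Optimality of Topology-Blind Access

### A. Vanishing Gain for $\alpha=1$

When $\alpha=1$, the best split of a total load $z$ in (4) is $x_n=w_nz$. Hence

$$U_1^*=\max_{z>0}h(z),\qquad h(z)=\sum_nw_n\log\frac{w_nzF(\sigma_nz)}{P_n'} .$$

Call the network *nondegenerate* if $h$ has a unique maximizer $z^*$ and $h''(z^*)<0$. Other local maxima are allowed.

**Theorem 5:** Fix the tiers, the weights, the rate table, and $\gamma>2$. The following hold for all sufficiently large $\lambda$.

1. If $z^*$ maximizes $h$, the blind policy $p_n=w_nz^*/(\lambda_nP_n')$ has utility at least $U_1^*-C/\lambda$.
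2. Every policy has utility at most $U_1^*+C/\sqrt\lambda$. In a nondegenerate network, every policy has utility at most $U_1^*+C/\lambda$.
3. $G_1(\lambda)\ge c/\lambda$.

Consequently, $G_1(\lambda)=O(\lambda^{-1/2})$ in every network, and $G_1(\lambda)=\Theta(1/\lambda)$ in every nondegenerate network. With the other parameters fixed, the network is nondegenerate for Lebesgue-almost every $(T_1,\dots,T_L)$.

*Proof:* See Appendix B. ■

*Remark:* The main step is part 2. Lemma 2 and mass transport bound the utility of an arbitrary policy by the mean of a one-dimensional maximum that does not involve the policy. No concavity of $h$ is needed. Since $U_1$ is a mean logarithm, complete topology information improves the weighted geometric mean throughput by a factor of only $1+\Theta(1/\lambda)$ in a nondegenerate network.

### B. Persistent Gain for $\alpha\neq1$

Let $x_1,\dots,x_N$ be bounded, measurable, nonnegative, $\mathbb Z^2$-periodic functions on the plane. For large $\lambda$, the associated *zoning policy* is

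$$p_j=\frac{x_{n(j)}(Y_j+\mathbf o)}{\lambda_{n(j)}P'_{n(j)}},$$

where the common offset $\mathbf o$ is uniform on $[0,1]^2$ and independent of the network. Besides this offset, a link needs only the position of its own receiver.

Let $\mathbf Z$ have density proportional to $1/(1+|\mathbf z|^\gamma)$, and let $\mathbf e$ be an independent uniform unit vector. Define

$$Q_n(\mathbf y)=\sum_la_l\exp\Big(-\mu_{nl}\sum_m\mathbb E\,x_m(\mathbf y+\rho_{nml}\mathbf Z+R_m\mathbf e)\Big).$$

**Lemma 6:** Let $\alpha\ne1$. If $\alpha>1$, assume that the $x_n$ are bounded away from zero. As $\lambda\to\infty$, the utility of the zoning policy converges to

$$J=\sum_nw_n\int_{[0,1]^2}u_\alpha\big(x_n(\mathbf y)Q_n(\mathbf y)/P_n'\big)\,d\mathbf y .$$

*Proof:* See Appendix C. ■

**Theorem 7:** For every $\alpha\in[0,\infty)\setminus\{1\}$ and $\gamma>2$, there are a two-tier network and tier weights such that

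$$\liminf_{\lambda\to\infty}G_\alpha(\lambda)>0 .$$

One threshold suffices for $\alpha<1$, and two suffice for $\alpha>1$. If $\alpha>0$, the network can be chosen so that all links have the same weight.

*Proof:* See Appendix D. ■

The second threshold is necessary for $\alpha>1$, by the following consequence of Theorem 5.

**Corollary 8:** If $t\mapsto\log F(e^t)$ is concave, and in particular if $L=1$, then $G_\alpha(\lambda)\to0$ for every $\alpha\in[1,\infty)$ and every choice of tiers and weights.

*Proof:* See Appendix E. ■

## VII. Conclusion

Among the α-fair criteria with finite $\alpha$, proportional fairness has two properties in multi-rate Aloha that no other criterion shares. Unless P = NP, it is the only one that admits a polynomial-time approximation scheme on arbitrary weighted topologies. It is also the only one for which topology information loses its value in every dense multi-tier Poisson network. Both positive results come from supermodularity of the log-throughput.

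These results concern independent access at fixed powers, and they do not bound the gain from coordinated scheduling or power control. The networks in Theorem 7 use widely separated parameters. The size of the gain for practical rate tables with $\alpha\ne1$ remains open.

## Appendix A: Proof of Theorem 4

Maximum independent set and maximum cut are APX-complete on graphs of maximum degree three [16]. Thus, for some $\epsilon_0>0$, it is NP-hard to estimate either optimum within $\epsilon_0\nu$ on such graphs with $\nu$ vertices. All constants below depend only on $\alpha$. All direct gains are $1$, and unspecified cross gains are $0$.

*Case 1: $\alpha<1$.* Let $\beta=1-\alpha$ and $T_1=a_1=1$. Use equal weights and the bounds $[0,1]$. Replace each vertex by a group of $k$ links, with cross gain $1$ between links of adjacent groups.

Activating a maximum independent set makes $k^{-1}\sum_ir_i^\beta$ equal to the independence number. Conversely, call a group heavy if its probabilities sum to at least $\sqrt k$. A group that is not heavy contributes at most $k^{-\beta/2}$, by concavity. A group with a heavy neighbor contributes at most $e^{-\beta\sqrt k/2}$. The remaining groups form an independent set and contribute at most $1$ each.

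For a large constant $k$, the maximum of $k^{-1}\sum_ir_i^\beta$ is therefore within $\epsilon_0\nu/2$ of the independence number. This maximum is at most $\nu$, so a sufficiently accurate relative approximation is NP-hard.

*Case 2: $\alpha>1$.* Let $\beta=\alpha-1$. The problem is to minimize the cost $\sum_iw_ir_i^{-\beta}$, and the normalization of the weights is immaterial. Take $a_1=a_2=1$, $T_1=1$, and $T_2=\tau^2$.

A link hears another *weakly* if the gain is $1/\tau$, and *strongly* if it is $1$. As $\tau\to\infty$, the pair $(b_{ij1},b_{ij2})$ tends to $(0,1)$ in the first case and to $(\frac12,1)$ in the second. We first work in this limit.

For each vertex $v$, create two free links with probabilities $p_v,p_v'\in[\frac12,1]$. Create also one jammer with probability fixed at $1$. These links hear nobody. Add the following monitor links, which have probability $1$ and are heard by nobody.

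| Monitor | Hears weakly | Hears strongly | Throughput |
|---|---|---|---|
| First of $v$ | both free links of $v$ | nobody | $1+(1-p_v)(1-p_v')$ |
| Second of $v$ | jammer | first free link of $v$ | $1-p_v/2$ |
| Edge $uv$ | jammer | first free links of $u$ and $v$ | $(1-p_u/2)(1-p_v/2)$ |

Put $\psi(p)=(1-p/2)^{-\beta}$ and $t=2^{-\beta-1}$, and define

$$A(p,p')=p^{-\beta}+p'^{-\beta}+t\psi(p),\qquad B(p,p')=1-[1+(1-p)(1-p')]^{-\beta}.$$

Since $t\psi'\le\beta/2$, we have

$$A-A(1,1)\ge\tfrac\beta2(2-p-p'),\qquad 0\le B\le\beta(1-p)(1-p').$$

The ratio $(A-A(1,1))/B$ thus tends to infinity as either argument tends to $1$. It attains a minimum $W>0$ on $[\frac12,1)^2$. Consequently, $\Omega=A+W(1-B)$ attains its minimum over $[\frac12,1]^2$ both at $(1,1)$ and at a point with $p<1$. Write the smallest and largest values of $\psi(p)$ over the minimizers as $\bar\psi-d$ and $\bar\psi+d$. Then $d>0$.

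Give the free links and the jammer weight $2^\beta$. Give the three types of monitor the weights $W$, $t-\delta\bar\psi\deg(v)$, and $\delta$, where $\delta>0$ is small enough that all are positive. With $\xi_v=\psi(p_v)-\bar\psi$ and edge set $E$, the total cost is

$$1+\sum_v\Omega(p_v,p_v')+\delta\sum_{uv\in E}(\xi_u\xi_v-\bar\psi^2).\tag{6}$$

Let MC be the size of a maximum cut. Choosing minimizers of $\Omega$ with $\xi_v=\pm d$ according to this cut gives the cost

$$K_0=1+\nu\Omega_{\min}+\delta|E|(d^2-\bar\psi^2)-2\delta d^2\,\mathrm{MC}.$$

For a lower bound, put $D=2^\beta\ge|\xi_v|$ and fix $\eta>0$. By compactness, there is $\kappa>0$ such that $\Omega(p_v,p_v')\ge\Omega_{\min}+\kappa$ whenever $|\xi_v|\ge d+\eta$. Choose $\delta\le\kappa/(3D^2)$.

Clip each $\xi_v$ to a value $\hat\xi_v\in[-d,d]$. This changes the last term of (6) by at most $3\delta D\sum_v|\xi_v-\hat\xi_v|$. A vertex with $|\xi_v|\ge d+\eta$ accounts for at most $3\delta D^2\le\kappa$, which its excess in $\Omega$ covers. Every other vertex accounts for at most $3\delta D\eta$. The clipped edge sum is multilinear, so it is minimized at a point of $\{\pm d\}^\nu$. Hence the optimal cost lies in $[K_0-3\delta D\eta\nu,\,K_0]$.

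Choose $\eta=\epsilon_0d^2/(12D)$, and then $\delta$ as above. The optimal cost now determines MC within $\epsilon_0\nu/8$.

There are at most $7\nu$ links. Each hears at most three others and has limiting throughput at least $1/4$. A large constant integer $\tau$ and rational approximations of the constants therefore change the cost uniformly by an arbitrarily small multiple of $\nu$. The cost itself is $O(\nu)$. A sufficiently accurate relative approximation thus estimates MC within $\epsilon_0\nu$. ■

## Appendix B: Proof of Theorem 5

### 1) The blind policy

Let $\bar p=\max_np_n=O(1/\lambda)$. We have $\log(1-p_jb_{0jl})\ge-p_jb_{0jl}/(1-\bar p)$. Convexity of the log-sum-exp function and (2) then give

$$\mathbb E^0_n\log q_0\ge\log F\big(\sigma_nz^*/(1-\bar p)\big)=\log F(\sigma_nz^*)-O(1/\lambda).$$

This proves part 1.

### 2) An upper bound that does not involve the policy

Consider any policy with $U_1>-\infty$. Since $q_0\le F(0)$, the variable $\log p_0$ is integrable. Put $b_{ij0}=0$ and define

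$$z_j=\frac{p_jP'_{n(j)}}{v_j},\qquad \kappa_{ijk}=\frac{b_{ijk}-b_{ij,k-1}}{\Delta_{n(i)k}P'_{n(j)}},$$

$$y_{ik}=\sum_{j\ne i}v_j\kappa_{ijk}z_j,\qquad S_{ik}=\sum_{j\ne i}v_j\kappa_{ijk}.$$

By (2), $\kappa_{ijk}$ is a bounded, almost everywhere positive probability density in $X_j-Y_i$. In particular, $0<S_{ik}<\infty$ almost surely. Also, $\sum_{j\ne i}p_jb_{ijl}=\sum_{k\le l}\Delta_{n(i)k}y_{ik}$.

Apply $1-x\le e^{-x}$, then (5), and then Jensen's inequality with the weights $v_j\kappa_{ijk}/S_{ik}$. This gives

$$\log \frac{q_i}{F(0)}\le\sum_k\phi_{n(i)k}(y_{ik})\le\sum_k\sum_{j\ne i}v_j\kappa_{ijk}\frac{\phi_{n(i)k}(S_{ik}z_j)}{S_{ik}}.$$

All summands are nonpositive, so (3) applies. With $c_0=\sum_nw_n\log(w_nF(0)/P_n')$, we obtain

$$U_1(\mathbf p)\le\langle H(z_0)\rangle\le\Big\langle\sup_{z>0}H(z)\Big\rangle,\tag{7}$$

where

$$H(z)=c_0+\log z+\sum_k\sum_{i\ne0}v_i\kappa_{i0k}\frac{\phi_{n(i)k}(S_{ik}z)}{S_{ik}} .$$

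The random function $H$ depends only on the topology. By the equality case of (5),

$$h(z)=c_0+\log z+\sum_{n,k}w_n\phi_{nk}(z).$$

### 3) Comparison of $H$ and $h$

Let $\omega_{ik}=v_i\kappa_{i0k}$ and

$$D_{nk}=\frac1{\lambda_n}\sum_{i\ne0:\,n(i)=n}\kappa_{i0k}.$$

The receivers of each tier form a Poisson process, so $\langle D_{nk}\rangle=1$. The difference $\Xi=H-h$ satisfies $\Xi(0+)=0$ and

$$\Xi'(z)=\sum_{i,k}\omega_{ik}\big[\phi'_{n(i)k}(S_{ik}z)-\phi'_{n(i)k}(z)\big]+\sum_{n,k}w_n(D_{nk}-1)\phi'_{nk}(z).$$

By Lemma 2,

$$\sup_z|\Xi'(z)|\le\mathcal E:=C\sum_{i,k}\omega_{ik}|S_{ik}-1|+C\sum_{n,k}|D_{nk}-1|.\tag{8}$$

Lemma 2 also gives $H'(z)\le1/z-w_1\mu_{11}D_{11}$. The supremum in (7) may therefore be restricted to $z\le\bar z:=1/(w_1\mu_{11}D_{11})$.

We claim that

$$\langle\mathcal E^4\rangle=O(\lambda^{-2}),\qquad\langle\bar z^2\rangle=O(1).\tag{9}$$

The $r$th cumulant of the Poisson sum $D_{nk}$ is $O(\lambda^{1-r})$. Its central moment of order $2r$ is therefore $O(\lambda^{-r})$.

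Now apply the Mecke formula to a sum over $i$ with weights $\omega_{ik}$. The variable $S_{ik}$ becomes a Poisson sum with mean $\sum_mw_m=1$ and the same cumulant bounds, plus the contribution $v_0\kappa_{i0k}=O(1/\lambda)$ of link $0$. Thus

$$\Big\langle\sum_{i:\,n(i)=n}\omega_{ik}(S_{ik}-1)\Big\rangle=O(\lambda^{-1}),\qquad\Big\langle\sum_{i}\omega_{ik}(S_{ik}-1)^{2r}\Big\rangle=O(\lambda^{-r}).\tag{10}$$

The sum $\sum_{i,k}\omega_{ik}=\sum_{n,k}w_nD_{nk}$ has bounded moments. By the Hölder and Cauchy-Schwarz inequalities,

$$\Big\langle\Big(\sum\omega_{ik}|S_{ik}-1|\Big)^4\Big\rangle\le\Big\langle\Big(\sum\omega_{ik}\Big)^7\Big\rangle^{1/2}\Big\langle\sum\omega_{ik}(S_{ik}-1)^8\Big\rangle^{1/2}=O(\lambda^{-2}).$$

This proves the first estimate in (9).

For the second, let $\varrho$ be the distance from $X_0$ to the $\lceil\lambda\rceil$th nearest tier-1 receiver other than $Y_0$. By (2), $D_{11}\ge c/(1+\varrho^\gamma)$. The variable $\pi\lambda_1\varrho^2$ has the Gamma distribution of shape $\lceil\lambda\rceil$. Each moment of $\varrho$ is therefore bounded for $\lambda\ge1$, and (9) follows.

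By (8), $\sup H\le U_1^*+\mathcal E\bar z$. Hence (7) and (9) give $U_1(\mathbf p)\le U_1^*+C/\sqrt\lambda$.

### 4) The nondegenerate case

The function $h$ tends to $-\infty$ at $0$ and decreases linearly at infinity. Nondegeneracy therefore gives

$$h(z)\le U_1^*-c\min(|z-z^*|,|z-z^*|^2)\quad\text{for all }z>0.$$

For $z\le\bar z$, it follows that

$$H(z)\le U_1^*+\Xi(z^*)+\mathcal E|z-z^*|-\frac{c|z-z^*|^2}{1+z^*+\bar z}\le U_1^*+\Xi(z^*)+\frac{\mathcal E^2(1+z^*+\bar z)}{4c}.$$

The last term has mean $O(1/\lambda)$ by (9). To bound $\langle\Xi(z^*)\rangle$, put

$$\chi_{nk}(S)=\frac{\phi_{nk}(Sz^*)}S=\int_0^{z^*}\phi'_{nk}(St)\,dt.$$

This function has bounded first and second derivatives. Since $\langle D_{nk}\rangle=1$, Taylor's formula and (10) give

$$\langle\Xi(z^*)\rangle=\Big\langle\sum_{i,k}\omega_{ik}\big[\chi_{n(i)k}(S_{ik})-\chi_{n(i)k}(1)\big]\Big\rangle=O(1/\lambda).$$

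This completes part 2.

### 5) The lower bound on the gain

Take any blind policy with $U_1(\mathbf p)\ge U_1^*-1$. By the Jensen bound behind (4), its loads lie in a fixed compact subset of $(0,\infty)^N$. Thus $c/\lambda\le p_n\le C/\lambda$. Define

$$\pi_{il}=\frac{a_l\prod_{j\neq i}(1-p_jb_{ijl})}{q_i},\qquad \Theta_j=\sum_{i\ne j}\frac{v_i}{v_j}\,p_j\sum_l\pi_{il}b_{ijl}.$$

Then $\langle\Theta_0\rangle\le C$. Let $\xi_j=\operatorname{sign}(1-\Theta_j)$ and $\tilde p_j=p_j(1+\eta\xi_j)$, where $0<\eta\le\frac12$. The tangent bound for the log-sum-exp function, also used in [1], gives

$$\log\frac{\tilde q_i}{q_i}\ge\sum_l\pi_{il}\sum_{j\ne i}\log\frac{1-\tilde p_jb_{ijl}}{1-p_jb_{ijl}}\ge-\eta\sum_l\pi_{il}\sum_{j\ne i}p_jb_{ijl}\Big(\xi_j+\frac C\lambda\Big).$$

Using (3) and $\log(1+\eta\xi_0)\ge\eta\xi_0-\eta^2$, we obtain

$$U_1(\tilde{\mathbf p})-U_1(\mathbf p)\ge\eta\langle|1-\Theta_0|\rangle-\eta^2-C\eta/\lambda.\tag{11}$$

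Write $\Theta_0=\sum_i\zeta_i$, and condition on the positions and tiers of all transmitters. Because $\mathbf p$ is blind, $\zeta_i$ depends only on the direction of link $i$. The $\zeta_i$ are thus conditionally independent. Resample the directions to obtain copies $\zeta_i'$. Symmetrization and Khintchine's inequality give

$$2\langle|1-\Theta_0|\rangle\ge\Big\langle\Big|\sum_i(\zeta_i-\zeta_i')\Big|\Big\rangle\ge c\Big\langle\Big(\sum_i(\zeta_i-\zeta_i')^2\Big)^{1/2}\Big\rangle .$$

Fix a small $\delta>0$, and consider the tier-1 links that satisfy three conditions:

- $\big||X_i-X_0|-R_1\big|\le\delta$;
- the original receiver is within $2\delta$ of $X_0$;
- the resampled receiver is at distance at least $R_1$ from $X_0$.

Their number is Poisson with mean at least $c\lambda$. For such a link, $\sum_l\pi_{il}b_{i0l}\ge b_{i01}$ is as close to $1$ as we wish before resampling. After resampling, it is at most $b_{i0L}\le1-c'$, where $c'>0$ does not depend on $\delta$. Hence $|\zeta_i-\zeta_i'|\ge c/\lambda$ for each of these links, and $\langle|1-\Theta_0|\rangle\ge c/\sqrt\lambda$.

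Take $\eta$ to be a small multiple of $\lambda^{-1/2}$ in (11). The improvement is at least $c/\lambda$, uniformly over the blind policies considered. By part 1, their utilities approach $U_1^{\rm bl}$. This proves part 3.

### 6) Nondegeneracy is generic

Add a common number $t>-C_1$ to all the $C_l$. This replaces $h(z)$ by $h(z)-t\bar\sigma z$, where $\bar\sigma=\sum_nw_n\sigma_n$.

The maximum over $z$ is convex in $t$, and it has a kink whenever the maximizer is not unique. This happens for at most countably many $t$. A maximizer with zero second derivative requires $t\bar\sigma=h'(z)$ at a zero of $h''$. Since $h''$ is analytic and not identically zero, this also happens for at most countably many $t$.

By Fubini's theorem, the exceptional vectors $(C_l)$ form a null set. The map from $(T_l)$ to $(C_l)$ is a diffeomorphism, which completes the proof. ■

## Appendix C: Proof of Lemma 6

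Under $\mathbb E_n^0$, the point $\mathbf y=Y_0+\mathbf o$ is uniform modulo $\mathbb Z^2$. Condition on it, and let $\Pi_l=\prod_{j\ne0}(1-p_jb_{0jl})$. For each fixed real $\nu$,

$$(1-p_jb_{0jl})^\nu-1=-\nu p_jb_{0jl}(1+O(1/\lambda)).$$

The Poisson generating functional and (2) therefore give

$$\mathbb E[\Pi_l^\nu\mid\mathbf y]\to\exp\Big(-\nu\mu_{nl}\sum_m\mathbb E\,x_m(\mathbf y+\rho_{nml}\mathbf Z+R_m\mathbf e)\Big),$$

uniformly in $\mathbf y$. The cases $\nu=1,2$ show that $q_0-Q_n(\mathbf y)\to0$ in probability.

We have $\lambda_nr_0=x_n(\mathbf y)q_0/P_n'$ and $a_1\Pi_1\le q_0\le F(0)$. For $\alpha<1$, the utility is bounded. For $\alpha>1$, the case $\nu=2(1-\alpha)$ shows that it is bounded in $L^2$. In both cases it is uniformly integrable, so its mean converges. ■

## Appendix D: Proof of Theorem 7

By (4) and Lemma 6, it suffices to find a network and a zoning policy with $J>U_\alpha^*$.

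The parameters $C_l$, $\sigma_n$, and $P_n'$ can be chosen independently. So can the effective weights $\hat w_n=w_n(P_n')^{\alpha-1}$, up to a common positive factor that does not affect the comparison. We omit this factor. Neither $J$ nor $U_\alpha^*$ depends on $\theta_n$. For $\alpha>0$, we can therefore take $\theta_n=w_n^{1/\alpha}$ at the end, which gives all links the same weight.

Let $\mathcal A$ be the set of points whose first coordinate has fractional part below $\frac12$. We use two facts about a bounded periodic function $x$.

- As $\rho,R\to0$, the average $\mathbb E\,x(\mathbf y+\rho\mathbf Z+R\mathbf e)$ tends to $x(\mathbf y)$ at each continuity point.
- As $\rho\to\infty$, it tends to the spatial mean of $x$, uniformly in $\mathbf y$ and $R$. Indeed, $\mathbf Z$ has a density, so $\rho\mathbf Z$ modulo $\mathbb Z^2$ tends to the uniform law in total variation.

*Case 1: $\alpha<1$.* Let $\beta=1-\alpha$ and $F(s)=e^{-s}$. Take $(\sigma_1,\sigma_2)=(1,B)$ and $(\hat w_1,\hat w_2)=(1,B^\beta)$. With $g(s)=se^{-s}$,

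$$\beta U_\alpha^*\le\sup_s\,[g(s)^\beta+g(Bs)^\beta]\le e^{-\beta}+o(1)\quad(B\to\infty).$$

To see the last step, note that $g(s)\le B^{-1/2}$ if $s\le B^{-1/2}$, and $g(Bs)\le g(\sqrt B)$ otherwise.

Take $x_1=1_{\mathcal A}$ and $x_2=(2/B)1_{\mathcal A^c}$. Then $Q_1\ge e^{-1-2/B}$ everywhere. For fixed $B$, let $P_1'\to0$ and $P_2'\to\infty$. Then $R_1,\rho_{211}\to0$ and $\rho_{221}\to\infty$, so $Q_2\to e^{-1}$ almost everywhere on $\mathcal A^c$. Hence

$$\liminf\beta J\ge\tfrac12e^{-\beta(1+2/B)}+\tfrac12\,2^\beta e^{-\beta}.$$

Since $2^\beta>1$, the right side exceeds $\beta U_\alpha^*$ for large $B$. Fix such a $B$, and then finite powers for which $J>U_\alpha^*$.

*Case 2: $\alpha>1$.* Let $\beta=\alpha-1$, and take

$$F(s)=10^{-2}e^{-s/1000}+e^{-s},\qquad g(s)=sF(s).$$

We have $g(1)>0.37$, and $g\le e^{-1}+0.02<0.39$ on $[0,2]$. On $[2,30]$, the convex majorant $se^{-s}+s/100$ shows that $g<0.31$. Thus the maximum of $g$ over $[0,30]$ is attained at some $s_0\in(0,2)$. Moreover, $g(50)>0.47>g(s_0)$.

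Take $(\sigma_1,\sigma_2)=(1,B)$ and $(\hat w_1,\hat w_2)=(1,F(28B)^\beta)$. Then $-\beta U_\alpha^*$ is the infimum of

$$(x_1F(s))^{-\beta}+\Big(\frac{F(28B)}{x_2F(Bs)}\Big)^\beta,\qquad s=x_1+x_2 .$$

For $s\le30$, the first term is at least $g(s_0)^{-\beta}$. For $s>30$, the second is at least $(e^{B(s-28)/1000}/s)^\beta$. When $B$ is large, this exceeds $g(s_0)^{-\beta}$ for all such $s$. Therefore

$$-\beta U_\alpha^*\ge g(s_0)^{-\beta}.$$

Now take $x_1=s_0$ on $\mathcal A$, $x_1=50$ on $\mathcal A^c$, and $x_2\equiv1/B$. Set $P_1'=P_2'=B^{-1/2}$. As $B\to\infty$, we have $R_1,\rho_{11l}\to0$ and $\rho_{21l}\to\infty$.

Tier 1 then sees the local load, so $Q_1(\mathbf y)\to F(x_1(\mathbf y))$ almost everywhere, with $Q_1\ge F(51)$. Tier 2 sees the mean load, which tends to $(s_0+50)/2<26$. Hence $Q_2\ge F(27B)$ everywhere for large $B$, and tier 2 contributes at most $(Be^{-B/1000})^\beta\to0$ to $-\beta J$. It follows that

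$$-\beta J\to\tfrac12g(s_0)^{-\beta}+\tfrac12g(50)^{-\beta}<g(s_0)^{-\beta}.$$

Thus $J>U_\alpha^*$ for a sufficiently large fixed $B$. ■

## Appendix E: Proof of Corollary 8

The case $\alpha=1$ is Theorem 5, so let $\alpha>1$. The objective in (4) tends to $-\infty$ if some $x_n\to0$ or if $s\to\infty$. It therefore has an interior maximizer $\mathbf x^*$, with total load $s^*$. Put

$$\mathsf r_n=x_n^*F(\sigma_ns^*)/P_n',\qquad W=\sum_nw_n\mathsf r_n^{1-\alpha},\qquad \tilde w_n=w_n\mathsf r_n^{1-\alpha}/W.$$

The first-order conditions show that $\mathbf x^*$ is also a stationary point of $\sum_n\tilde w_n\log(x_nF(\sigma_ns)/P_n')$. This function is concave in $\log\mathbf x$, because $\log s$ is convex in $\log\mathbf x$ and $\log F(e^t)$ is concave and decreasing. Its global maximum is therefore $\sum_n\tilde w_n\log\mathsf r_n$.

Since $u_\alpha$ is concave in $\log r$, we have $u_\alpha(r)\le u_\alpha(\mathsf r_n)+\mathsf r_n^{1-\alpha}\log(r/\mathsf r_n)$. Apply part 2 of Theorem 5 with the weights $\tilde w_n$. Every policy then satisfies

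$$U_\alpha(\mathbf p)\le U_\alpha^*+W\sum_n\tilde w_n\,\mathbb E_n^0\log\frac{\lambda_nr_0}{\mathsf r_n}\le U_\alpha^*+\frac C{\sqrt\lambda}.$$

Finally, Lemma 6 with the constant functions $x_n^*$, together with (4), gives $U_\alpha^{\rm bl}(\lambda)\to U_\alpha^*$. ■
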